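# A counting proof of the precedence inequalities for the Time Window Assignment Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof that the precedence inequalities of Dalmeijer and Spliet are valid for the Time Window Assignment Vehicle Routing Problem (TWAVRP). The arcs of such an inequality cut pieces out of the routes of two scenarios, and the slack of the inequality is the number of pieces minus three. Each scenario contributes a piece, and the time windows rule out having only one in each. The proof covers the full class of precedence inequalities and does not use the path characterization on which the original proof rests.

Keywords: *Vehicle Routing, Time Window Assignment, Valid Inequalities.*
MSC codes: *90B06, 90C11, 90C57.*

## 1 Introduction

In the Time Window Assignment Vehicle Routing Problem (TWAVRP) of Spliet and Gabor (2014), a distributor promises each client a delivery window before demand is known. The routes may differ between demand scenarios, but all of them must keep the same promises.

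Dalmeijer and Spliet (2016) express this link between scenarios through the precedence inequalities, and report that separating them speeds up their branch-and-cut algorithm by a factor 3.8. Their main theorem (Theorem 4) states that these inequalities are valid. Its proof combines an observation on time windows with a characterization of consecutive visits. The characterization is adapted, without proof, from the study by Ascheuer et al. (2000) of the asymmetric traveling salesman problem with time windows.

Conflicting paths appear in related work as well. Subramanyam and Gounaris (2016) forbid inconsistent pairs of paths in the consistent traveling salesman problem, and Subramanyam et al. (2018) branch on path-based disjunctions for the TWAVRP. For the full class of precedence inequalities, the original proof is the only one we know of.

In this paper, we prove the theorem by computing the slack of a precedence inequality directly. The observation on time windows, which is due to Dalmeijer and Spliet, is retained and derived within the proof. The rest is replaced by the fact that a path has one more vertex than it has arcs. This way of counting is classical. It underlies the subtour elimination constraints of Dantzig et al. (1954) and the 2-path inequalities of Kohl et al. (1999), and it appears in the partial route cuts and set cuts reviewed by Ota and Fukasawa (2026). Our contribution is to apply it to the arc sets of the inequality itself, after which no lemma is needed.

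Section 2 describes the problem. Section 3 contains the proof and compares it with the original, and Section 4 concludes.

## 2 Problem definition

Let $V'=\{1,\dots,n\}$ be the clients, and let $0$ and $n+1$ be the starting and ending depot. The arc set $A$ contains an arc from $0$ to each client, from each client to $n+1$, and from each client to each other client. Arc $(k,l)$ has travel time $t_{kl}>0$, and client $k$ must be given a time window of width $w_k$.

A feasible solution assigns a window $[y_k,y_k+w_k]$ to every client $k$. For each scenario $\omega$ in a finite set $\Omega$, it also specifies routes: paths from $0$ to $n+1$ that together visit each client exactly once. Let $x^\omega_{kl}=1$ if arc $(k,l)$ is used in scenario $\omega$, and $x^\omega_{kl}=0$ otherwise. The delivery times $t^\omega_k$ satisfy

$$t^\omega_l-t^\omega_k\ge t_{kl}\qquad \forall\,\omega\in\Omega,\ k,l\in V' \text{ with } x^\omega_{kl}=1, \tag{1}$$

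$$y_k\le t^\omega_k\le y_k+w_k\qquad \forall\,\omega\in\Omega,\ k\in V'. \tag{2}$$

The TWAVRP further imposes vehicle capacities and opening hours (exogenous time windows), and minimizes the expected travel cost. These features play no role in the proof. An inequality is *valid* if every feasible solution satisfies it.

This description includes every integer feasible solution of the mixed integer program of Dalmeijer and Spliet (2016). That program imposes (1) and (2), and gives each client exactly one incoming and one outgoing arc per scenario. Delivery times strictly increase along used arcs between clients, so there are no cycles and the used arcs form routes.

## 3 Precedence inequalities

Consider distinct clients $i$ and $j$ and a set $S\subseteq V'\setminus\{i,j\}$. Let $\mathcal F(i,S,j)$ be the collection of all sets $F\subseteq A$ whose arcs start in $S\cup\{i\}$ and end in $S\cup\{j\}$. In particular, no arc of such a set enters $i$ or leaves $j$.

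For $F\in\mathcal F(i,S,j)$, let $\delta_{ij}(S,F)$ be the least travel time of an elementary path from $i$ to $j$ with vertex set $S\cup\{i,j\}$ and all arcs in $F$. It is $\infty$ if there is no such path. We write $x^\omega(F)=\sum_{(k,l)\in F}x^\omega_{kl}$.

**Theorem 1** (Dalmeijer and Spliet, 2016, Theorem 4). *Let $\omega,\omega'$ be distinct scenarios and $i,j$ distinct clients. Let $S,S'\subseteq V'\setminus\{i,j\}$, $F\in\mathcal F(i,S,j)$ and $F'\in\mathcal F(j,S',i)$ satisfy*

$$\delta_{ij}(S,F)+\delta_{ji}(S',F')>w_i+w_j. \tag{3}$$

*Then every feasible solution to the TWAVRP satisfies*

$$x^\omega(F)+x^{\omega'}(F')\le |S|+|S'|+1. \tag{4}$$

*Proof.* From the routes of scenario $\omega$, keep only the clients in $S\cup\{i,j\}$ and the arcs in $F$. This leaves $m\ge1$ disjoint paths, which we call pieces; a piece may be a single client. Define $m'\ge 1$ in the same way from $\omega'$, $S'$ and $F'$. Each piece has one more vertex than it has arcs, so

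$$x^\omega(F)=|S|+2-m,\qquad x^{\omega'}(F')=|S'|+2-m'. \tag{5}$$

Hence (4) says that $m+m'\ge3$, and we only have to exclude $m=m'=1$.

If $m=1$, the single piece visits all of $S\cup\{i,j\}$. It runs from $i$ to $j$, because no arc of $F$ enters $i$ or leaves $j$. Summing (1) along it and using (2) gives

$$\delta_{ij}(S,F)\le t^\omega_j-t^\omega_i\le y_j+w_j-y_i.$$

Likewise, $m'=1$ gives $\delta_{ji}(S',F')\le y_i+w_i-y_j$. The sum of these two bounds contradicts (3). □

### 3.1 Comparison with the original proof

The printed proof of Dalmeijer and Spliet (2016) is brief because it invokes two earlier statements. Their Observation 2 bounds the total travel time of two oppositely directed paths between $i$ and $j$ by $w_i+w_j$. Their Lemma 3 restates Theorem (4.5) of Ascheuer et al. (2000) for the TWAVRP. With $F^*$ the largest set in $\mathcal F(i,S,j)$, it says that a feasible solution has $x^\omega(F^*)=|S|+1$ if and only if one vehicle consecutively visits $i$, the clients of $S$ in some order, and $j$.

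Written out, their argument takes the following steps in the two scenarios.

1. Flow conservation gives $x^\omega(F)\le|S|+1$ and $x^{\omega'}(F')\le|S'|+1$. This is made explicit in the proof of their Lemma 5.
2. By integrality, a violation of (4) forces equality in both bounds.
3. The lemma concerns $F^*$ and not $F$. The bound of Step 1 is therefore applied to $F^*$ as well, giving $x^\omega(F^*)=|S|+1$ and $x^\omega(F^*\setminus F)=0$.
4. The lemma, which needs a proof of its own, supplies a path. By Step 3, this path uses only arcs of $F$.
5. The observation, applied to the two paths, contradicts (3).

The second paragraph of our proof ends with the computation behind Step 5. The simplification is in Steps 1 to 4, which first bound the number of used arcs and then recover a path from the case of equality. Cutting up the routes produces paths from the outset, and (5) counts their arcs exactly for any $F$. We therefore need no preliminary bound, no passage to $F^*$ and back, and no cited characterization.

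### 3.2 Remarks

The proof has no special cases. The sets $S$ and $S'$ may be empty or overlap, and $F$ may contain cycles or the arc $(i,j)$. If $\delta_{ij}(S,F)=\infty$, the same argument shows that $m=1$ cannot occur. The triangle inequality, which Dalmeijer and Spliet assume in their model, is not used.

The only property of $\delta_{ij}(S,F)$ that we use is that it bounds the travel time of the single piece from below. That piece is part of a feasible route. The proof therefore applies unchanged if the minima defining $\delta_{ij}$ and $\delta_{ji}$ are restricted to paths that can respect the exogenous time windows. This is the strengthening that Dalmeijer and Spliet mention after their theorem.

## 4 Conclusion

A precedence inequality states that its arc sets cut at least three pieces out of the routes of two scenarios. In this form, its validity follows from one count and the sum of two time bounds.

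We have addressed validity only, and leave the separation results of Dalmeijer and Spliet (2016) as they are. The number of pieces plays the role that the number of entries into a client set plays for the 2-path inequalities. Further research could examine whether separation heuristics for those inequalities carry over to precedence inequalities with cyclic arc sets.
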